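\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title[]{Counting the Local Minima of an Outlier Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Mishne and Steinerberger observed that the extrema of the sum of Laplacian eigenfunctions
$$ f_N(x)=\sum_{k\le N}\frac{1}{\sqrt{\lambda_k}}\frac{|\phi_k(x)|}{\|\phi_k\|_{L^\infty}} $$
single out special points. On the interval and on the square, each rational point eventually becomes a local minimum. We ask how many points are singled out for a given $N$. On $[0,1]$ the number of local minima is asymptotic to $N^2/\log N$, and we find the joint distribution of their positions and denominators. On $[0,1]^d$ with $d\ge2$ it is asymptotic to $C_dN^2$. The first result rests on a local limit theorem, with a Cauchy limit, for ergodic sums over a random rotation in which both the starting point and the number of terms are fixed.
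\end{abstract}
\maketitle

\section{Introduction}
\subsection{The question.} This paper is about a function that Cheng, Mishne and Steinerberger \cite{cms} introduced to find anomalies. Given the eigenfunctions $-\Delta\phi_k=\lambda_k\phi_k$ of a compact manifold, they form
$$ f_N(x)=\sum_{k\le N}\frac{1}{\sqrt{\lambda_k}}\frac{|\phi_k(x)|}{\|\phi_k\|_{L^\infty}} $$
and give evidence that its extrema are distinguished points of the space. The theorems known for the interval and the square fix a rational point and show that it is detected once $N$ is large. In an application one fixes $N$ and sees all the detected points at once.
\begin{quote}
\textbf{Question.} How many local minima does $f_N$ have, and what does a typical one look like?
\end{quote}
We answer this on the interval, and we obtain the asymptotic count on cubes of every dimension.

\subsection{What is known on $[0,1]$.} With Dirichlet boundary conditions,
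$$ f_N(x)=\sum_{k=1}^N\frac{|\sin k\pi x|}{k\pi}. $$
\begin{thm}[Steinerberger \cite{stein}] If $N\ge q^2$, then $p/q$ is a strict local minimum of $f_N$.
\end{thm}
The condition can be relaxed to $N\ge(1+o(1))q^2/\pi$, which is sharp for $p=q-1$ \cite{stein}. This accounts for about $3N/\pi$ local minima. For an upper bound, let $\F_Q$ be the set of reduced fractions in $[0,1)$ with denominator at most $Q$. Since $f_N$ is strictly concave between consecutive elements of $\F_N$, all its local minima in $[0,1)$ belong to $\F_N$. (Concavity is used in the same way for $\sum|\cos kx|$ in \cite{sun}.) This leaves about $3N^2/\pi^2$ candidates. Cook \cite{cook} noticed that the minima are numerous enough to make $f_N$ hard to plot, but we have found no attempt to count them. It turns out that neither bound has the right order.

\subsection{Organization.} The results are stated in \S2 and proved in \S3. In \S4 we give a heuristic for the constant and comment on the role of the cut-off.

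\section{Three Results}

\subsection{The Unit Interval.} Our main result is the following.

\begin{theorem}\label{t1} The number of local minima of $f_N$ on $[0,1]$ is
$$ (1+o(1))\frac{N^2}{\log N}. $$
More precisely, for every interval $I\subset[0,1]$ and every $0<\tau\le1$, the number of local minima $p/q\in I$ with $q\le\tau N$ is
$$ \left(|I|\,\frac{12}{\pi^2}\int_0^\tau u\left\lfloor\frac1u\right\rfloor du+o(1)\right)\frac{N^2}{\log N}. $$
\end{theorem}

Thus a proportion of about $\pi^2/(3\log N)$ of the candidates is detected, and a typical local minimum has a denominator comparable to $N$. Minima and maxima alternate, so the first statement also counts the local maxima.

\subsection{The Square and the Cubes.} On $[0,1]^d$ we follow \cite{cms} in using the product eigenfunctions $\prod_l\sin(\pi m_lx_l)$. Equal eigenvalues may be listed in any order. For $d=2$, every interior rational point is eventually a strict local minimum \cite[Theorem 1]{cms}. To describe the count for $d\ge2$, put
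$$ \omega(u)=u\int_u^1(s^2-u^2)^{(d-3)/2}\,ds\qquad(0<u<1) $$
and $\omega=0$ elsewhere. For $a,\theta\in(0,1)$ let
$$ \beta(a)=\sum_{j\ge1}\omega(ja),\qquad c_j(a)=\frac2a\int_0^1\omega(u)\sin\frac{2\pi ju}{a}\,du,\qquad Z(a,\theta)=\sum_{j\ge1}c_j(a)\cot\pi j\theta. $$
The last series converges almost everywhere. Let $\kappa_d$ be the measure of $\{|Z|<\beta\}$ with respect to $2a\,da\,d\theta$, and let $v_d$ be the volume of the unit ball.

\begin{theorem}\label{t2} Let $d\ge2$. Then $0<\kappa_d<1$, and the number of local minima of $f_N$ in $(0,1)^d$ is
$$ (C_d+o(1))N^2,\qquad C_d=\frac1{v_d^2}\left(\frac{12\kappa_d}{\pi^2}\right)^d. $$
\end{theorem}

The candidates are now the points of $\F_R^d$ with $R=\sqrt{\lambda_N}/\pi$, and a positive proportion $\kappa_d^d$ of them is detected.

\subsection{Sums over a Rotation.} On the interval, the right derivative of $f_N$ is the first of the two sums
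$$ S_N(x)=\sum_{k=1}^N\cos\pi\{kx\},\qquad T_N(x)=\sum_{k=1}^N(1-2\{kx\}). $$
The second is the classical sawtooth sum of Hardy--Littlewood \cite{hl} and Ostrowski \cite{ost}. Both are typically of size $\log N$. To count sign changes we have to know their distribution at scale $1$.

\begin{theorem}\label{t3} Fix an interval $I\subset[0,1]$ of positive length and $0<\tau\le1$. Let $x$ be uniformly distributed either on $I$ or on $I\cap\F_{\tau N}$. For every bounded interval $E$, uniformly in $y\in\mathbb R$,
$$ (\log N)\,\Prob\big(S_N(x)\in y+E\big)=\frac{|E|}{1+(\pi y/\log N)^2}+o(1). $$
Moreover, for every $K\ge1$ there are $c,C>0$ such that $|\E e^{itS_N(x)}|\le CN^{-c|t|}$ for $|t|\le K$. The same statements hold for $T_N$.
\end{theorem}

Kesten \cite{kesten} proved a Cauchy law at scale $\log N$ for the sawtooth sum with a random starting point. Dolgopyat and Sarig \cite{ds} proved one with a fixed starting point and a random number of terms. The case where both are fixed is listed as open by Borda \cite{borda}, even at scale $\log N$. Related Cauchy laws at that scale are known for cotangent sums \cite{bfh} and for Dedekind sums \cite{vardi,esw}.

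The main new step is the decay of the characteristic function. The local statistics of $\F_N$ hardly depend on $N$. After the Cauchy--Schwarz inequality, this lets us insert an average over $N$ at negligible cost, and that average produces the cancellation.

\section{Proofs}
We write $L=\log N$ and $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to $\Z$. By M\"obius inversion, a convex set $\mathcal C\subset[-Q,Q]^2$ with $Q\ge2$ contains
\begin{equation}\label{prim}
\frac6{\pi^2}|\mathcal C|+O(Q\log Q)
\end{equation}
primitive lattice points. We also use the Fourier series
\begin{equation}\label{sine}
2-\pi|\sin\pi x|=4\sum_{m\ge1}\frac{\cos2\pi mx}{4m^2-1}.
\end{equation}

\subsection{Proof of Theorem 1.} We deduce Theorem \ref{t1} from Theorem \ref{t3}, which is proved in \S\ref{sdecay}--\S\ref{send}.

\begin{lemma}\label{lH} The function $H_N=S_N-T_N$ is Lipschitz, $\|H_N'\|_{L^2}\ll N^{3/2}$, and $\sup_N|H_N(x)|<\infty$ for almost every $x$.
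\end{lemma}
\begin{proof} We have $H_N(x)=\sum_{k\le N}h(kx)$, where $h(x)=\cos\pi\{x\}-1+2\{x\}$ is Lipschitz, has mean zero, and has derivative \eqref{sine}. Each sum $\sum_{k\le N}k\cos2\pi mkx$ has norm $O(N^{3/2})$, which gives the $L^2$ bound. Summing geometric series gives $|H_N(x)|\ll\sum_mm^{-3}\|mx\|^{-1}$. This is finite almost everywhere, since $\|mx\|\ge m^{-3/2}$ for all large $m$ by Borel--Cantelli.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}] Regard $f_N$ as an even $1$-periodic function. Its right derivative $S_N$ jumps up by $2\lfloor N/q\rfloor$ at $p/q\in\F_N$, and it decreases strictly between these points. Hence the local maxima of $f_N$ are the zeros of $S_N$ outside $\F_N$, they alternate with the local minima, and
\begin{equation}\label{crit}
p/q\ \text{is a local minimum}\iff0<S_N(p/q)<2\lfloor N/q\rfloor.
\end{equation}
We count zeros as in the Kac--Rice formula. Let $n(y)$ be the number of solutions of $S_N=y$ in the interior of $I$ and outside $\F_N$. There we have $S_N'=-N(N+1)+H_N'$. For fixed $\varepsilon>0$, Lemma \ref{lH} and Theorem \ref{t3} give
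$$ \int_{-\varepsilon}^\varepsilon n(y)\,dy=\int_I1_{|S_N|\le\varepsilon}|S_N'|\,dx=N(N+1)\int_I1_{|S_N|\le\varepsilon}\,dx+O(N^{3/2})=(2\varepsilon|I|+o(1))\frac{N^2}L. $$
Let $|y|\le\varepsilon$. A gap of $\F_N$ inside $I$ contributes equally to $n(y)$ and $n(0)$, unless the limit of $S_N$ at one of its ends lies in $[-\varepsilon,\varepsilon]$. The left limit of $S_N$ at $r$ is $-S_N(-r)$. The second case of Theorem \ref{t3} therefore gives, for large $N$,
$$ |n(y)-n(0)|\le2+2\,\#\{r\in\F_N:|S_N(r)|\le\varepsilon\}\ll\varepsilon N^2/L. $$
Letting $\varepsilon\to0$ we obtain $n(0)=(|I|+o(1))N^2/L$. The number of local minima in $I$ is $n(0)+O(1)$.

Now let $1/(j+1)\le\tau_1<\tau_2\le1/j$. By \eqref{crit} and Theorem \ref{t3} with $E=(0,2j)$, the number of local minima in $I$ with $\tau_1N<q\le\tau_2N$, divided by $N^2/L$, tends to
$$ 2j\cdot\frac3{\pi^2}(\tau_2^2-\tau_1^2)|I|=|I|\frac{12}{\pi^2}\int_{\tau_1}^{\tau_2}u\lfloor1/u\rfloor\,du. $$
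Finitely many such ranges cover $\tau N<q\le N$. We subtract them from the total and use $\int_0^1u\lfloor1/u\rfloor du=\sum_j1/(2j^2)=\pi^2/12$.
\end{proof}

\subsection{Proof of Theorem 2.} Constants in this subsection may depend on $d$.

\begin{lemma}\label{lZ} We have $|\widehat\omega(\xi)|\ll|\xi|^{-3/2}$. The series $Z$ converges almost everywhere, the set $\{|Z|=\beta\}$ has measure zero, and $0<\kappa_d<1$.
\end{lemma}
\begin{proof} The function $\omega$ is continuous on $\mathbb R$. On $(0,1)$ it satisfies
$$ 0<\omega(u)\le u\log(2/u),\qquad\omega'(u)=(d-1)\omega(u)/u-(1-u^2)^{(d-3)/2}. $$
So $|\omega'(u)|\ll\|u\|^{-1/2}$ and $|\omega''(u)|\ll\|u\|^{-3/2}$. To bound $\widehat\omega$, integrate by parts once, and once more on the set $\|u\|>1/|\xi|$. It follows that $|c_j(a)|\ll j^{-3/2}$, so $\sum_j|c_j(a)|^{3/4}\ll1$. Since $|\cot|^{3/4}$ is integrable over a period, $Z$ converges absolutely almost everywhere, and $\int_0^1|Z|^{3/4}d\theta\ll1$ uniformly in $a$. As $\beta(a)\to\infty$ for $a\to0$, this gives $\kappa_d>0$.

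Fix $a$. The series
$$ \Phi(z)=\sum_{j\ge1}c_j(a)\frac{1+z^j}{1-z^j} $$
converges in the Hardy space $H^{3/4}$ of the disk, and its boundary value at $e(\theta)$ is $iZ(a,\theta)$. We use two facts from \cite[Chapter 2]{duren}: a function in $H^p$ whose boundary values are constant on a set of positive measure is constant, and one whose boundary values are bounded is bounded.

If $|Z|=\beta(a)$ on a set of positive measure, then $\Phi\equiv\pm i\beta(a)$. This is impossible, because $\Phi(0)$ is real and $\beta(a)>0$. If $|Z|<\beta(a)$ almost everywhere, then $\Phi$ is bounded with imaginary boundary values. It is then constant, and $2c_1(a)=\Phi'(0)=0$. But $c_1$ is real-analytic and not identically zero, so this happens for at most countably many $a$. Hence $\kappa_d<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}] Let $\mathcal K\subset\mathbb N^d$ index the first $N$ eigenfunctions and let $R=\sqrt{\lambda_N}/\pi$. Then $\mathcal K$ contains all vectors of length less than $R$ and none of length greater than $R$, so $N\sim2^{-d}v_dR^d$. Write
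$$ f_N(x)=\sum_{m\le R}W_m\frac{|\sin\pi mx_1|}{\pi m},\qquad W_m=\sum_{\mathbf n:(m,\mathbf n)\in\mathcal K}\frac m{\sqrt{m^2+|\mathbf n|^2}}\prod_{l=2}^d|\sin\pi n_lx_l|. $$
In the open cube $W_1>0$, so $f_N$ is strictly concave in $x_1$ on each gap of $\F_R$. The same holds for every coordinate, so all local minima lie in $\F_R^d$. At such a point,
$$ f_N(x+h)-f_N(x)=\sum_l(A_lh_l+B_l|h_l|)+O_N(|h|^2). $$
For $x_1=p/q$ the first coefficients are
$$ A_1=\sum_mW_m\,g(mp/q),\qquad B_1=\sum_{q\mid m}W_m, $$
where $g(y)=\cos\pi\{y\}$ off $\Z$ and $g=0$ on $\Z$. The point is a strict local minimum if $|A_l|<B_l$ for all $l$. It is not a local minimum if $|A_l|>B_l$ for some $l$. We now take $x$ uniformly distributed on $\F_R^d$.

\emph{The weights.} Let $\Delta(y)=\max_{n'\le R}|\sum_{n\le n'}(|\sin\pi ny|-2/\pi)|$. By \eqref{sine}, $\Delta(y)\ll\sum_kk^{-2}\min(R,\|ky\|^{-1})$. Hence
$$ \E\Delta(x_l)\ll\sum_k\frac1{k^2R^2}\sum_{q\le R}\big(R\gcd(k,q)+q\log q\big)\ll\log R. $$
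The coefficient of the product in $W_m$, extended by zero outside $\mathcal K$, lies in $[0,1]$ and is nonincreasing in each $n_l$. By partial summation, replacing the $l$-th sine factor by $2/\pi$ costs $O(R^{d-2}\Delta(x_l))$. By monotonicity, replacing the remaining sum by an integral costs $O(R^{d-2})$. In polar coordinates we obtain, for a constant $b_d>0$,
$$ W_m=b_dR^{d-1}\big(\omega(m/R)+\varepsilon_m\big), $$
where the $\varepsilon_m$ do not depend on $x_1$, and $\max_m|\varepsilon_m|\le R^{-3/4}$ with probability $1-o(1)$.

\emph{The errors.} The finite Fourier expansion of $g$ is
\begin{equation}\label{dft}
g(k/q)=\frac1q\sum_{b\bmod q}\Gamma_q(b)\sin\frac{2\pi bk}q,\qquad\Gamma_q(b)=\frac12\left(\cot\frac{\pi(2b+1)}{2q}+\cot\frac{\pi(2b-1)}{2q}\right).
\end{equation}
Here $\Gamma_q(0)=0$, and $|\Gamma_q(b)|\ll\|b/q\|^{-1}$ otherwise. We may assume $q\ge R/\log R$. By orthogonality, the mean square of $\sum_m\varepsilon_me(bmp/q)$ over all $p\bmod q$ is $O(R^{-1/2}\gcd(b,q)\log R)$. By \eqref{dft} and Minkowski's inequality, that of $\sum_m\varepsilon_mg(mp/q)$ is at most $R^{-1/2+o(1)}$. Coprime pairs form a positive proportion of all pairs $0\le p<q\le R$. Also $\sum_{q\mid m}|\varepsilon_m|=o(1)$. Thus, in probability,
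\begin{equation}\label{AB}
\frac{(A_1,B_1)}{b_dR^{d-1}}-\big(Z_R(x_1),\beta(q/R)\big)\to0,\qquad Z_R(p/q)=\sum_m\omega(m/R)g(mp/q).
\end{equation}

\emph{The main term.} Let $\bar p\in[0,q)$ be the inverse of $p$ modulo $q$. By \eqref{dft},
$$ Z_R(p/q)=\sum_{1\le j<q/2}c_{j,q}\,\Gamma_q(j\bar p),\qquad c_{j,q}=\frac2q\sum_m\omega(m/R)\sin\frac{2\pi jm}q. $$
Poisson summation and Lemma \ref{lZ} give $|c_{j,q}|\ll j^{-3/2}$. We have $\sum_{b\bmod q}|\Gamma_q(jb)|^{3/4}\ll q$ uniformly in $j$. So the sum over $j>J$ has $3/4$-th moment $O(J^{-1/8})$, uniformly in $R$.

Inversion permutes the reduced residues, so by \eqref{prim} the law of $(q/R,\bar p/q)$ tends to $2a\,da\,d\theta$. For fixed $j$, the $j$-th term differs from $c_j(q/R)\cot(\pi j\bar p/q)$ by $o(1)$ in probability. Hence $(Z_R,\beta(q/R))$ converges in law to $(Z,\beta)$.

By Lemma \ref{lZ}, the event $|Z_R(x_1)|<\beta(q/R)$ has probability $\kappa_d+o(1)$. By the same lemma and \eqref{AB}, it agrees with both $|A_1|<B_1$ and $|A_1|\le B_1$ up to probability $o(1)$. This event depends on $x_1$ alone, and the argument applies to each of the $d$ independent coordinates. The number of local minima is therefore $(\kappa_d^d+o(1))(3R^2/\pi^2)^d$, as claimed.
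\end{proof}

\subsection{Proof of Theorem 3: decay.}\label{sdecay} Here and in \S\ref{scauchy}, $\Prob$ and $\E$ refer to Lebesgue measure on $[0,1]$. Let $x=[0;a_1,a_2,\dots]$ have convergents $p_j/q_j$, and let $\mathcal A_j=\sigma(a_1,\dots,a_j)$. The atoms of $\mathcal A_j$ are the cylinders of rank $j$. They are intervals of length between $1/(2q_j^2)$ and $1/q_j^2$. We have $q_{j+2}\ge2q_j$ and
\begin{equation}\label{digit}
\Prob(a_{j+1}=n\mid\mathcal A_j)\asymp n^{-2};
\end{equation}
see \cite{ik}. For $X>1$ let $\nu(X)$ be the first index with $q_\nu\ge X$. On any cylinder $C$ of rank $j$ with $q_j<X$,
\begin{equation}\label{over}
\Prob(q_{\nu(X)}>AX\mid C)\ll1/A\qquad(A\ge1).
\end{equation}
Indeed, $\Prob(q_{l+1}>AX\mid\mathcal A_l)\ll q_l/(AX)$ by \eqref{digit}, and $\sum_{q_l<X}q_l\le4X$.

Fix $K\ge1$ and $0<|t|\le K$. Constants in this subsection may depend on $K$. The first lemma gives cancellation when the number of terms varies. For irrational $x$ and $0<\ell<1$ put
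$$ A_k(z)=\sum_{l=0}^{k-1}\big(1_{[0,\ell)}(\{z+lx\})-\ell\big),\qquad\Omega(D)=\frac1D\sup_z\max_{D'\le D}\Big|\sum_{0\le k<D'}e^{2itA_k(z)}\Big|. $$

\begin{lemma}\label{lO} There is $c=c(K)>0$ such that, for $0<\ell_0\le1/2$ and integers $D\ge1/\ell_0$,
$$ \frac1{\ell_0}\int_0^{\ell_0}\int_0^1\Omega(D)\,dx\,d\ell\ll(D\ell_0)^{-c|t|}. $$
\end{lemma}
\begin{proof} We have $\Omega\le1$ and $A_{k+k'}(z)=A_k(z)+A_{k'}(z+kx)$. Cutting a sum into blocks therefore gives
\begin{equation}\label{mono}
\Omega(D_2)\le2\Omega(D_1)\qquad(D_2\ge D_1).
\end{equation}
Put $\delta=1/(12(2K+1))$ and
$$ \mathcal B=\Z+\big(\tfrac\pi t\Z\cap[-3,3]\big)+(-\delta,\delta). $$
The middle set has at most $2K+1$ elements. Call an index $j$ \emph{large} if
$$ q_j\ge1/\ell_0,\qquad q_{j+1}\le D,\qquad a_{j+1}\ge\frac{24K}{|t|\delta}. $$
Call it \emph{good} if, in addition, $q_j\ell\notin\mathcal B$.

\emph{Each good index gains a factor.} Let $j$ be good and $q=q_j$. Cut a sum of length at most $q_{j+1}$ into at most $a_{j+1}$ full blocks of length $q$ and one shorter block. The $m$-th full block has the itinerary $(1_{[0,\ell)}(\{z+mqx+lx\}))_{0\le l<q}$. As $m$ increases, $z+mqx$ moves monotonically along an arc of length less than $a_{j+1}|q_jx-p_j|<|q_{j-1}x-p_{j-1}|$. The itinerary changes only when this point passes one of the points $-lx$ or one of the points $\ell-lx$, with $0\le l<q$. Each of these two families is $|q_{j-1}x-p_{j-1}|$-separated modulo $1$. So the full blocks form at most three runs of constant itinerary.

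Within a run, the block sums form a geometric progression with ratio $e^{2it(b-q\ell)}$, where $b$ is the number of ones in the itinerary. The Denjoy--Koksma inequality \cite{herman} bounds an ergodic sum of length $q_j$ of a mean-zero function by its variation, so $|b-q\ell|\le2$. Since $q\ell\notin\mathcal B$, we get $|\sin t(b-q\ell)|\ge2|t|\delta/\pi$. Therefore
$$ q_{j+1}\Omega(q_{j+1})\le\Big(1+\frac{3\pi}{2|t|\delta}\Big)q_j\Omega(q_j)\le\frac6{|t|\delta}\,q_j\Omega(q_j), $$
and so $\Omega(q_{j+1})\le\Omega(q_j)/4$. Together with \eqref{mono}, this gives $\Omega(D)\le2^{-G}$, where $G$ is the number of good indices.

\emph{The average over $\ell$.} Fix $x$, and let $r$ be the number of large indices. If $U$ is an interval of length at least $1/q_j$, then $\{\ell\in U:q_j\ell\in\mathcal B\}$ is covered by at most $3(2K+1)q_j|U|$ intervals of length $2\delta/q_j$. Their total length is at most $|U|/2$. If $j$ is large, each has length at least $1/q_{j+1}$, so the covering can be iterated. Thus any $s$ given large indices all fail to be good on a proportion at most $2^{-s}$ of $[0,\ell_0]$. Expanding the product in
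$$ 2^{-G}=2^{-r}\prod_{j\ \mathrm{large}}\big(1+1_{\mathcal B}(q_j\ell)\big), $$
we see that the mean of $\Omega(D)$ over $\ell$ is at most $(3/4)^r$.

\emph{The average over $x$.} Let $Q=D\ell_0$, $\nu=\nu(1/\ell_0)$ and $n=\lfloor c_1\log Q\rfloor$. By \eqref{over}, $\Prob(q_\nu>\sqrt Q/\ell_0)\ll Q^{-1/2}$. By \eqref{digit}, for a small absolute constant $c_1>0$,
$$ \E(q_{\nu+n}/q_\nu)^{1/2}\le\E\prod_{l=1}^n(a_{\nu+l}+1)^{1/2}\le Q^{1/8}. $$
Hence $q_{\nu+n}\le D$ outside a set of measure $O(Q^{-1/8})$. In that case $r\ge r'$, where $r'$ counts those of $a_{\nu+1},\dots,a_{\nu+n}$ that are at least $24K/(|t|\delta)$. By \eqref{digit} again, $\E(3/4)^{r'}\le(1-c_2|t|)^n$ for some $c_2=c_2(K)>0$.
\end{proof}

We treat the two cases of Theorem \ref{t3} together by means of a weight. In the first case let $w_n=1$. In the second let
$$ w_n(x)=\sum_{r\in\F_{\tau n}+\Z}\psi(n^2(x-r)),\qquad\psi(z)=e^{itz}1_{[0,1)}(z). $$
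The points of $\F_n+\Z$ are $n^{-2}$-separated, so $|w_n|\le1$. For $r\in\F_N$ and $r\le x<r+N^{-2}$ we have $T_N(x)=T_N(r)-N(N+1)(x-r)$. With Lemma \ref{lH}, this shows that in the second case
\begin{equation}\label{weight}
\frac1{N^2}\sum_{r\in I\cap\F_{\tau N}}e^{itS_N(r)}=\int_Ie^{itS_N}w_N\,dx+O(N^{-1/2}),
\end{equation}
and likewise for $T_N$. In both cases put
$$ \varphi_n=e^{itT_n}w_n,\qquad V(n,Y)=\int_0^1\Big|\frac1Y\int_0^Y\varphi_n(x+y)\,dy\Big|^2dx. $$
The next lemma says that $V$ depends essentially on $n^2Y$ alone. Its proof uses the standard description of Farey fractions by consecutive denominators, as in \cite{abcz}.

\begin{lemma}\label{lV} For $M\ge2$ there is a number $V_M$, independent of $n$, such that $V(n,M/n^2)=V_M+O(1/M)$ for all $n\ge M^{32}$.
\end{lemma}
\begin{proof} As $(p/q,p'/q')$ runs through the gaps of $\F_n$ in $[0,1]$, the pair $(q,q')$ runs once through the coprime pairs with $q,q'\le n<q+q'$. Moreover $p'q-pq'=1$. Put $(\alpha,\alpha')=(q,q')/n$. Every integer vector can be written as $(k,l)=m(q,p)+m'(q',p')$. For $k>0$ we then have
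$$ \frac kn=\xi_{m,m'}:=m\alpha+m'\alpha',\qquad n^2\Big(\frac lk-\frac pq\Big)=z_{m,m'}:=\frac{m'}{\alpha\,\xi_{m,m'}}. $$
Consequently, for $0\le z\le3M$,
$$ \varphi_n(p/q+z/n^2)=e^{itT_n(p/q)}\Psi_{\alpha,\alpha'}(z)+O(M/n), $$
where
$$ \Psi_{\alpha,\alpha'}(z)=W(z)\exp\Big(2it\,\#\{(m,m'):m'\ge1,\ 0<\xi_{m,m'}\le1,\ z_{m,m'}\le z\}-itz\Big). $$
In the first case $W=1$. In the second, $W(z)=\sum\psi(z-z_{m,m'})$, summed over coprime pairs with $m'\ge0$ and $0<\xi_{m,m'}\le\tau$. These formulas do not involve $n$, and they make sense for real $\alpha,\alpha'$. The points $z_{m,m'}$ in the last sum are still $1$-separated, since two of them differ by a nonzero integer divided by the product of the two values of $\xi$. So $|\Psi|\le1$.

The gaps with $\min(\alpha,\alpha')<1/M$ have total length $O(1/M)$. On the polygon $\mathcal T=\{1/M\le\alpha,\alpha'\le1<\alpha+\alpha'\}$ we have $1/(\alpha\alpha')\le2M$. Define
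$$ \Xi(\alpha,\alpha')=\int_0^{1/(\alpha\alpha')}\Big|\frac1M\int_v^{v+M}\Psi_{\alpha,\alpha'}(z)\,dz\Big|^2dv $$
on $\mathcal T$, and $\Xi=0$ elsewhere. Then $0\le\Xi\le2M$, and
\begin{equation}\label{riem}
V(n,M/n^2)=\frac1{n^2}\sum_{\gcd(q,q')=1}\Xi(q/n,q'/n)+O(1/M).
\end{equation}

Only the $O(M^3)$ nonzero pairs with $0\le m'\le3M$ and $|m|\le4M^2$ affect $\Xi$. For these pairs draw the lines $\xi_{m,m'}\in\{0,\tau,1\}$, and also draw the sides of $\mathcal T$. Cover $\mathcal T$ by a grid of squares of side $n^{-1/4}$. The squares that meet a line have total area $O(M^3n^{-1/4})$.

On any other square inside $\mathcal T$, the conditions on $\xi_{m,m'}$ select a fixed set of pairs. Where $0<z_{m,m'}\le3M$ we have $\xi_{m,m'}\ge1/(3M)$, and thus $|\nabla\log z_{m,m'}|\ll M^3$. So $\min(z_{m,m'},3M)$ is $O(M^4)$-Lipschitz on the square for each selected pair. Moving one of these points by $\eta$ changes $\Psi$ by $O(\eta)$ in $L^1(0,3M)$. Hence $\Xi$ is $O(M^7)$-Lipschitz on the square. Applying \eqref{prim} to each square, we find that the main term of \eqref{riem} is $\frac6{\pi^2}\iint\Xi+O(M^7n^{-1/4})$.
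\end{proof}

For $1$-periodic functions $v$ and $\varphi$ with $|\varphi|\le1$, a change of variables gives
\begin{equation}\label{smooth}
\Big|\int_0^1v\varphi\,dx-\int_0^1v(x)\,\frac1Y\int_0^Y\varphi(x+y)\,dy\,dx\Big|\le Y\operatorname{Var}(v),
\end{equation}
where $\operatorname{Var}$ is the total variation over a period.

\begin{lemma}\label{ldecay} There is $c=c(K)>0$ such that $|\int_Ie^{itS_N}w_N\,dx|\ll N^{-c|t|}$, and likewise for $T_N$.
\end{lemma}
\begin{proof} We may assume that $N$ is large. Put $M=N^{1/32}$, $Y=M/N^2$ and $D=\lfloor NM^{-3/4}\rfloor$. Apply \eqref{smooth} with $\varphi=\varphi_N$, and with $v=1_Ie^{itH_N}$ or $v=1_I$. By Lemma \ref{lH} and Cauchy--Schwarz, the integral in question has modulus at most $V(N,Y)^{1/2}+O(MN^{-1/2})$.

Let $n=N+k$ with $0\le k<D$. Replacing $Y$ by $M/n^2$ changes $V(n,Y)$ by $O(D/N)$. So Lemma \ref{lV} gives
\begin{equation}\label{free}
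V(N,Y)=\frac1D\sum_{0\le k<D}V(N+k,Y)+O(M^{-3/4}).
\end{equation}
Expanding the square,
$$ V(n,Y)=\frac2Y\operatorname{Re}\int_0^Y\Big(1-\frac yY\Big)\int_0^1e^{it(T_n(x+y)-T_n(x))}w_n(x+y)\overline{w_n(x)}\,dx\,dy. $$
We may replace $w_n$ by $w_N$, because $\|w_n-w_N\|_{L^1}\ll D/N$. Indeed, there are $O(ND)$ new fractions, and each old summand changes by $O(D/N^3)$ in $L^1$. With $\sigma(z)=1-2\{z\}$,
$$ T_n(x+y)-T_n(x)=T_N(x+y)-T_N(x)+\sum_{l=N+1}^{N+k}\big(\sigma(lx+ly)-\sigma(lx)\big). $$
Replacing each shift $ly$ by $\ell=Ny$ changes the last sum by $O(D^2Y)=O(M^{-1/2})$ in $L^1(dx)$. Since $\sigma(z+\ell)-\sigma(z)=2(1_{[0,\ell)}(\{z+\ell\})-\ell)$, the sum then equals $2A_k((N+1)x+\ell)$. Nothing else in the integrand depends on $k$. Taking the average in \eqref{free} inside the integrals, we obtain
$$ V(N,Y)\ll\frac1{\ell_0}\int_0^{\ell_0}\int_0^1\Omega(D)\,dx\,d\ell+M^{-1/2},\qquad\ell_0=M/N. $$
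Since $D\ell_0\asymp M^{1/4}$, Lemma \ref{lO} finishes the proof.
\end{proof}

\subsection{Proof of Theorem 3: the Cauchy law.}\label{scauchy} We need two more classical facts; see \cite{ik}, or \cite[\S3 and \S4.4]{bfh}. Let $\gamma$ be the Gauss measure. The $a_j$ are stationary under $\gamma$, and $\gamma(a_j=n)\sim1/(n^2\log2)$. First, there is $\vartheta<1$ such that
\begin{equation}\label{mix}
\Prob(U\mid\mathcal A_j)=\gamma(U)(1+O(\vartheta^r))\qquad\text{for }U\in\sigma(a_{j+r+1},a_{j+r+2},\dots).
\end{equation}
Second, $(\log q_j-\Lambda j)/\sqrt j$ converges in law, where $\Lambda=\pi^2/(12\log2)$.

Let $B(u)=\{u\}(1-\{u\})$, which is even and Lipschitz. Put $\theta_j=|q_jx-p_j|$ and
$$ u_j=\{N\theta_j\}=\{(-1)^jNq_jx\}, $$
with $\theta_{-1}=1$ and $u_{-1}=0$. The following identity is a form of the reciprocity argument of Hardy and Littlewood \cite{hl}.

\begin{lemma}\label{lform} For irrational $x\in(0,1)$,
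$$ T_N(x)=\sum_{j\ge0}(-1)^j\big(a_{j+1}B(u_j)+2u_{j-1}u_j\big), $$
and the $j$-th term is $O(N/q_j)$.
\end{lemma}
\begin{proof} The bound follows from $a_{j+1}\theta_j\le\theta_{j-1}\le1/q_j$. For real $n\ge0$ and irrational $y>0$ let $T(n,y)=\sum_{1\le k\le n}(1-2\{ky\})$. Counting the lattice points of a rectangle on both sides of a line gives
$$ \sum_{k\le n}\lfloor ky\rfloor+\sum_{l\le ny}\lfloor l/y\rfloor=\lfloor n\rfloor\lfloor ny\rfloor. $$
With $u=\{n\}$ and $u'=\{ny\}$, this becomes
$$ T(n,y)+T(ny,1/y)=\frac{(u'-uy)(1-y-u'+uy)}y=\frac{B(u')}y+yB(u)+2uu'-u-u'. $$
Take $n=N\theta_{j-1}$ and $y=y_j=\theta_j/\theta_{j-1}$, multiply by $(-1)^j$, and sum over $j\ge0$. Since $1/y_j=a_{j+1}+y_{j+1}$, both sides telescope to give the claim.
\end{proof}

We split the partial quotients into small and large ones, as is usual for Cauchy laws (compare \cite{esw}). The additional difficulty is that the phases $u_j$ are functions of the same $x$.

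\begin{lemma}\label{lC} For $s\in\mathbb R$ we have $\int_Ie^{isT_N/L}dx\to|I|e^{-|s|/\pi}$, and likewise for $S_N$.
\end{lemma}
\begin{proof} By Lemma \ref{lH} it suffices to treat $T_N$. By approximation we may take $I$ to be a cylinder. Fix $0<\varepsilon<1$.

\emph{Step 1: truncation.} Put $J=\lfloor L/\Lambda-L^{2/3}\rfloor$, $J'=\lceil L/\Lambda+L^{2/3}\rceil$ and $N_0=Ne^{-\sqrt L}$. The event
$$ \mathcal G=\{q_J\le N_0,\ q_{J'}\ge N,\ a_1,\dots,a_{J'}\le L^2\} $$
has probability $1-o(1)$. On $\mathcal G$, the terms $j\ge J'$ in Lemma \ref{lform} contribute $O(1)$. The terms $J\le j<J'$ contribute $O(L^{2/3}\log L)$ in $L^1(\mathcal G)$. So only the terms $j<J$ matter.

\emph{Step 2: the small terms.} Let $\mathcal G_j=\{q_{j+1}\le N_0,\ a_1,\dots,a_{j+1}\le L^2\}\in\mathcal A_{j+1}$. It contains $\mathcal G$ when $j<J$. Fix $(m,m')\in\Z^2\setminus\{0\}$ and put $k_j=mq_j+m'q_{j-1}$. For large $N$ we have, on $\mathcal G_j$,
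$$ |k_j-k_l|\ge q_{j+1}/L^5\qquad(0\le l\le j-\sqrt L). $$
This is clear for $m'=0$, uniformly in $m$. For $m'\ne0$, the partial quotients of $q_{j-1}/q_j=[0;a_j,\dots,a_1]$ are at most $L^2$, and $|m'|<q_j$. This gives $|k_j|\ge q_j/((L^2+2)|m'|)$, whereas $|k_l|\ll_{m,m'}2^{-\sqrt L/2}q_j$ and $q_{j+1}\le2L^2q_j$.

It follows that $e(N(k_j-k_l)x)$ has mean $O(L^5e^{-\sqrt L})$ on each cylinder of rank $j+1$ in $\mathcal G_j$. Let either $b_j=1$ for all $j$, or $b_j=a_{j+1}1_{a_{j+1}\le\varepsilon L}$ for all $j$. For the remaining off-diagonal pairs we use $\E b_lb_j\ll\log^2L$, which follows from \eqref{digit}. For any constants $|\eta_j|\le1$ we obtain
\begin{equation}\label{orth}
\E\Big|\sum_{j<J}\eta_jb_j1_{\mathcal G_j}e(Nk_jx)\Big|^2\ll\sum_{j<J}\E b_j^2+L^{3/2}\log^2L.
\end{equation}

First take $b_j=1$, and let $j<J$ run over one parity class. By \eqref{orth}, the average of each nontrivial character at the points $(u_{j-1},u_j)$ tends to $0$ in probability. Approximating the product of the two coordinates from above and below by trigonometric polynomials, we see that the average of $u_{j-1}u_j$ tends to $1/4$ in each class. Hence $\sum_{j<J}(-1)^ju_{j-1}u_j=o(L)$ in probability.

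Next take the second choice of $b_j$, for which $\E b_j^2\ll\varepsilon L$. We use
$$ B(u)=\frac16-\sum_{m\ne0}\frac{e(mu)}{2\pi^2m^2}. $$
The terms $m\ne0$ are covered by \eqref{orth} with $m'=0$. For the constant term, \eqref{mix} gives $\E b_lb_j=\bar b^2(1+O(\vartheta^l+\vartheta^{j-l}))$ for $l<j$, where $\bar b=\int b_j\,d\gamma\ll\log L$. So $\E(\sum_{j<J}(-1)^jb_j)^2\ll\varepsilon L^2+L\log^2L$. Altogether $\sum_{j<J}(-1)^jb_jB(u_j)$ has norm $O(\sqrt\varepsilon L)+o(L)$ in $L^2(\mathcal G)$.

The probability that $a_{j+1}>L/\varepsilon$ for some $j<J$ is $O(\varepsilon)$. Let $\mathcal J=\{j<J:\varepsilon L<a_{j+1}\le L/\varepsilon\}$ and $\chi(v)=\int_0^1e^{ivB(u)}du$. For $j\in\mathcal J$ put
$$ F_j=\exp\big(is(-1)^ja_{j+1}B(Nq_jx)/L\big),\qquad\chi_j=\chi\big(s(-1)^ja_{j+1}/L\big), $$
and put $F_j=\chi_j=1$ otherwise. We have shown that
\begin{equation}\label{red}
\limsup_{N\to\infty}\E\Big|e^{isT_N/L}-\prod_jF_j\Big|\ll_s\sqrt\varepsilon.
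\end{equation}

\emph{Step 3: averaging the phases.} Constants may now depend on $s$, $\varepsilon$ and $I$. We claim that
$$ \prod_jF_j-\prod_j\chi_j=\sum_{j\in\mathcal J}P_j(F_j-\chi_j)Q_j,\qquad P_j=\prod_{l<j}F_l,\quad Q_j=\prod_{l>j}\chi_l, $$
has integral $o(1)$ over $I$. Let $r=\lfloor\sqrt L\rfloor$. Call $j\in\mathcal J$ \emph{regular} if $j\ge r$, $q_j\le N_0$ and $\mathcal J\cap[j-r,j)=\emptyset$. We have $\Prob(j\in\mathcal J\mid\mathcal A_j)\ll1/L$. So the expected number of regular elements of $\mathcal J$ is $O(1)$, and that of the others is $o(1)$. It therefore suffices to show that $P_j(F_j-\chi_j)Q_j$ has mean $o(1)$, uniformly, on each cylinder of rank $j+1$ on which $j$ is regular.

Fix such a cylinder. Put $X=\sqrt{Nq_j}/L$, which exceeds $q_{j+1}$, and let $\nu=\nu(X)$. By \eqref{over}, all but a proportion $O(L^{-1/2})$ of the cylinder is a disjoint union of cylinders $C$ of rank $\nu$ with $X\le q_\nu\le X\sqrt L$. These satisfy
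$$ \frac L{2Nq_j}\le|C|\le\frac{L^2}{Nq_j}. $$
On such a $C$ the three factors behave as follows.
\begin{itemize}
\item $P_j$ has Lipschitz constant $O(2^{-r/2}Nq_j)$, so it is constant up to $o(1)$.
\item $F_j-\chi_j$ has period $1/(Nq_j)$ and mean zero over a period, so its mean on $C$ is $O(1/L)$. Its Lipschitz constant is $O(Nq_j)$, so it is constant up to $o(1)$ on each subcylinder of rank $\nu+r$.
\item In $Q_j$, the factors with $l<\nu$ are constant. Those with $\nu\le l<\nu+2r$ all equal $1$ outside a proportion $O(r/L)$ of $C$, and may be dropped. By \eqref{mix}, the product of the rest has the same mean, up to $O(\vartheta^r)$, on all subcylinders of rank $\nu+r$.
\end{itemize}
Averaging first over each of these subcylinders and then over $C$ proves the claim.

\emph{Step 4: the limit.} Put $\xi_j=\chi_j-1$, which is a function of $a_{j+1}$, and expand $\prod_{j<J}(1+\xi_j)$. A product of $k$ factors $\xi_j$ has mean at most $(C_0/L)^k$ in absolute value on $I$, for a constant $C_0$. So the terms of degree $k$ contribute at most $(C_0/\Lambda)^k/k!$, and we may pass to the limit for each $k$ separately. Tuples with an index or a gap smaller than $r$ contribute $o(1)$. For the others, \eqref{mix} shows that the mean is $\prod\int\xi_j\,d\gamma+o(L^{-k})$. Therefore the mean of $\prod\chi_j$ on $I$ tends to $\exp(z_\varepsilon)$, where
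$$ z_\varepsilon=\lim_{N\to\infty}\sum_{j<J}\int\xi_j\,d\gamma=\frac1{\Lambda\log2}\int_\varepsilon^{1/\varepsilon}\frac{\operatorname{Re}\chi(sv)-1}{v^2}\,dv. $$
As $\varepsilon\to0$,
$$ z_\varepsilon\to-\frac{12}{\pi^2}\cdot\frac{\pi|s|}2\int_0^1B(u)\,du=-\frac{|s|}\pi. $$
With \eqref{red}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem 3: conclusion.}\label{send} We write the argument for $S_N$; it is the same for $T_N$.

\begin{lemma}\label{lF} For $s\in\mathbb R$, the mean of $e^{isS_N/L}$ over $I\cap\F_{\tau N}$ tends to $e^{-|s|/\pi}$.
\end{lemma}
\begin{proof} Fix a large $M$, and put $Y=M/N^2$ and $t=s/L$. The mean of $w_N$ over $[x,x+Y]$ is $P(x)/M+O(1/M+|t|)$, where $P(x)$ counts the fractions in $(x,x+Y]$ with denominator at most $\tau N$. Equivalently, $P(x)$ counts the primitive points $(k,l)$ in the triangle $0<k\le\tau N$, $0<l-kx\le kY$, whose area is $\tau^2M/2$.

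Let $\nu=\nu(N/\sqrt M)$. By \eqref{over}, $q_\nu\le NM^{-1/4}$ outside a set of measure $O(M^{-1/4})$. In that case the unimodular map $(k,l)\mapsto(q_jl-p_jk)_{j=\nu-1,\nu}$ sends the triangle into $[-Q,Q]^2$ with
$$ Q=q_\nu NY+N/q_\nu\le2M^{3/4}. $$
So \eqref{prim} gives $P(x)/M=3\tau^2/\pi^2+O(M^{-1/4}\log M)$.

The function $v=1_Ie^{itS_N}$ has variation $O_s(N^2/L)$. By \eqref{smooth},
$$ \int_Ie^{itS_N}w_N\,dx=\frac{3\tau^2}{\pi^2}\int_Ie^{itS_N}dx+O(M^{-1/4}\log M)+O_s(M/L). $$
Let $N\to\infty$ and then $M\to\infty$. The claim follows from Lemma \ref{lC}, \eqref{weight} and $\#(I\cap\F_{\tau N})\sim3\tau^2|I|N^2/\pi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}] Let $x$ have either of the two distributions, and let $\Phi_N(t)=\E e^{itS_N(x)}$. The bound on $\Phi_N$ follows from Lemma \ref{ldecay} and \eqref{weight}. It says that $|\Phi_N(s/L)|\le Ce^{-c|s|}$ for $|s|\le KL$. By Lemmas \ref{lC} and \ref{lF}, $\Phi_N(s/L)\to e^{-|s|/\pi}$.

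Let $G$ be continuous and integrable, with $\widehat G(t)=\int G(z)e^{-itz}dz$ of compact support. By dominated convergence, uniformly in $y$,
$$ L\,\E G(S_N-y)=\frac1{2\pi}\int\widehat G(s/L)\,\Phi_N(s/L)\,e^{-isy/L}ds=\frac{\int G}{1+(\pi y/L)^2}+o(1). $$
By Selberg's construction \cite{vaaler}, there are such functions $G_-\le1_E\le G_+$ with $\int(G_+-G_-)$ as small as we wish. This proves the theorem.
\end{proof}

\section{Concluding Remarks}

\subsection{Heuristics.} The constant $1$ in Theorem \ref{t1} can be guessed from the formulas of \S2.2. The interval corresponds to $\omega=1_{[0,1]}$, for which
$$ c_j(a)=\frac{1-\cos(2\pi j/a)}{\pi j}\ge0. $$
A finite sum $\sum c_j\cot\pi j\theta$ with nonnegative coefficients has exactly a Cauchy law of scale $\sum c_j$. This is a form of Boole's identity; see \cite{pw}. Stopping at $j\approx N$ suggests the scale $(\log N)/\pi$ for $S_N$, and so the density $1/\log N$ at the origin. The windows in \eqref{crit} have total length $\sum_{p/q\in\F_N}2\lfloor N/q\rfloor=N(N+1)$, and the product is about $N^2/\log N$. This is only a heuristic, since it treats $\bar p/q$ as a continuous variable at frequencies as large as $q$.

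\subsection{The cut-off.} On a cube, summing over the other coordinates tapers the one-dimensional sum by the weight $\omega$. The analysis of $Z_R$ shows that the tapered function $\sum_k\omega(k/N)|\sin k\pi x|/k$ already has $(3\kappa_d/\pi^2+o(1))N^2$ local minima on $[0,1]$. For $d=3$ the weight is $\omega(u)=u(1-u)$. Tapering in this way therefore \emph{increases} the number of local minima, by a factor of order $\log N$.

\subsection{Other geometries.} Theorem \ref{t2} concerns the product basis, and both counts rely on many eigenfunctions sharing nodal points. Our arguments do not apply once this structure is lost.
\begin{quote}
\textbf{Question.} How many local minima does $f_N$ have for $-d^2/dx^2+V$ on $[0,1]$, when $V$ is a smooth nonconstant potential?
\end{quote}
Such a potential moves the zeros of $\phi_k$ by $O(k^{-2})$. For $k$ comparable to $N$ this is the scale of the gaps of $\F_N$, so it is not clear whether the count survives.

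\begin{thebibliography}{99}
\bibitem{abcz} V. Augustin, F. Boca, C. Cobeli and A. Zaharescu, The $h$-spacing distribution between Farey points, Math. Proc. Cambridge Philos. Soc. 131 (2001).
\bibitem{borda} B. Borda, Limit laws of maximal Birkhoff sums for circle rotations via quantum modular forms, arXiv:2303.07796.
\bibitem{bfh} B. Borda, L. Fr\"uhwirth and M. Hauke, Limit laws for cotangent and Diophantine sums, arXiv:2308.12085.
\bibitem{cms} X. Cheng, G. Mishne and S. Steinerberger, The geometry of nodal sets and outlier detection, arXiv:1706.01362.
\bibitem{cook} J. D. Cook, Plotting a function with a lot of local minima, blog post, johndcook.com, 12 June 2023.
\bibitem{ds} D. Dolgopyat and O. Sarig, Quenched and annealed temporal limit theorems for circle rotations, Ast\'erisque 415 (2020).
\bibitem{duren} P. Duren, Theory of $H^p$ Spaces, Academic Press, 1970.
\bibitem{esw} D. El-Baz, A. Str\"ombergsson and H. Wu, The Cauchy distribution of fixed-denominator Dedekind sums, arXiv:2612.39726.
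\bibitem{hl} G. H. Hardy and J. E. Littlewood, Some problems of Diophantine approximation: the lattice-points of a right-angled triangle, Proc. London Math. Soc. (2) 20 (1922).
\bibitem{herman} M. Herman, Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations, Publ. Math. IH\'ES 49 (1979).
\bibitem{ik} M. Iosifescu and C. Kraaikamp, Metrical Theory of Continued Fractions, Kluwer, 2002.
\bibitem{kesten} H. Kesten, Uniform distribution mod 1, Ann. of Math. 71 (1960).
\bibitem{ost} A. Ostrowski, Bemerkungen zur Theorie der Diophantischen Approximationen, Abh. Math. Sem. Univ. Hamburg 1 (1922).
\bibitem{pw} E. J. G. Pitman and E. J. Williams, Cauchy-distributed functions of Cauchy variates, Ann. Math. Statist. 38 (1967).
\bibitem{stein} S. Steinerberger, An amusing sequence of functions, arXiv:1610.04090.
\bibitem{sun} R. Sun, Exact minima of finite absolute cosine sums, arXiv:2609.05545.
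\bibitem{vaaler} J. D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. 12 (1985).
\bibitem{vardi} I. Vardi, Dedekind sums have a limiting distribution, Internat. Math. Res. Notices (1993).
\end{thebibliography}

\end{document}
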